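# COMPARISONS NEARLY MATCH EXACT FUNCTION VALUES IN NONSMOOTH NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what information is needed to find a $(\delta,\epsilon)$-stationary point of a Lipschitz function on $\mathbb R^d$ without gradients. The best known rate, $\mathcal O(d\delta^{-1}\epsilon^{-3})$, is attained by methods that use the magnitudes of function differences. We prove that the signs of these differences suffice. A momentum method with periodic resetting attains the same rate while learning only which of two points has the lower value, provided $d$ is at least polylogarithmic in the remaining parameters. We also prove that exact real function values are not substantially more useful. With unit Lipschitz constant and initial gap, $\epsilon\le\delta\le1$, and $d\ge\mathrm{poly}(1/\epsilon)$, every randomized algorithm needs $\Omega(d\delta^{-1}\epsilon^{-3}/\log d)$ noiseless evaluations. In this regime, comparisons, stochastic values and exact values therefore have the same complexity up to one logarithmic factor. The hard instance uses a deterministic piecewise affine perturbation that hides directions as oracle noise would, but creates no easily found stationary points.

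## 1 INTRODUCTION

We consider the problem

$$\min_{w\in\mathbb R^d} f(w), \tag{1}$$

where $f$ is $G$-Lipschitz and the initial point satisfies $f(w_0)-\inf f\le\Delta$. Neither smoothness nor convexity is assumed. The algorithm has access to one of two oracles:

$$\mathrm{Val}(w)=f(w),\qquad \mathrm{Cmp}(w,y)=\mathbf 1\{f(w)\le f(y)\}. \tag{2}$$

The first returns a real number with unlimited precision. The second returns one bit and is unaffected by strictly increasing transformations of $f$. It is the feedback used by rank-based evolution strategies.

Kornowski & Shamir (2024) showed that $\mathcal O(dG^2\Delta\delta^{-1}\epsilon^{-3})$ function values suffice for $(\delta,\epsilon)$-stationarity, even when they are values of sampled Lipschitz losses. Anonymous (2026), the starting point of this work, obtained the same dependence on $d,\delta,\epsilon$ for zeroth-order SGD with periodically reset momentum. That analysis attributes the dimension dependence to the second moment of the gradient estimator. It aims to distinguish the cost of zeroth-order information from artifacts of the analysis, and it asks whether the rate is jointly optimal.

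An estimator, however, is a choice made by the algorithm. Exact values might permit a better one, while comparisons do not even permit the usual one. This leads to the following question.

> Is $d\delta^{-1}\epsilon^{-3}$ the cost of a particular kind of feedback, or the cost of nonsmooth nonconvex optimization without derivatives?

**Contributions.** We give an upper bound for the weaker oracle in (2) and a nearly matching lower bound for the stronger one.

Theorem 1 attains the rate $\mathcal O(d\delta^{-1}\epsilon^{-3})$ from comparisons. The method uses the growth of its momentum norm to decide when to move, which replaces the missing numerical scale.

Theorem 2 shows that $\Omega(d\delta^{-1}\epsilon^{-3}/\log d)$ exact values are necessary. It covers all adaptive randomized algorithms, with no restriction on query locations, precision, memory or computation. To our knowledge, neither result was previously known.

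Table 1: Query complexity for $G=\Delta=1$, $\epsilon\le\delta\le1$ and polynomially large $d$.

| Bound | Reference | Feedback | Queries |
|---|---|---|---|
| Upper | Lin et al. (2022) | Values | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ |
| | Kornowski & Shamir (2024); Anonymous (2026) | Values | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| | **Theorem 1** | **Comparisons** | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| Lower | Limit of the smooth reduction (Section 2) | Exact values | At most order $d\delta^{-1}\epsilon^{-1}$ |
| | **Theorem 2** | **Exact values** | $\Omega(d\delta^{-1}\epsilon^{-3}/\log d)$ |

## 2 RELATED WORK

**Optimization from comparisons** Comparison methods have been analyzed under convexity or smoothness (Jamieson et al., 2012; Bergou et al., 2020; Zhang & Li, 2024). The closest nonsmooth nonconvex work is Chayti et al. (2026), who estimate value differences from the statistics of noisy comparisons. An exact comparison supplies no such statistics. Our method borrows the accumulation of successful directions from Hansen & Ostermeier (2001) and quantile improvement from Akimoto & Ollivier (2013). Its analysis adapts the perceptron argument of Novikoff (1962).

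**Lower bounds** Kornowski (2026) studies the first-order complexity of Goldstein stationarity for a class of algorithms containing the linear-span methods. In the zeroth-order setting, Zhang et al. (2026) prove joint stochastic lower bounds on Euclidean balls. Xia & Yuan (2026) prove global bounds, obtain Goldstein bounds by reduction from smooth problems, and also consider exact-value algorithms.

The smooth reduction uses $H$-smooth instances with $H\delta\lesssim\epsilon$. Without noise, finite-difference gradient descent solves these in $\mathcal O(dH\Delta/\epsilon^2)=\mathcal O(d\Delta/(\delta\epsilon))$ queries. The further factor $G^2/\epsilon^2$ in Theorem 2 is therefore out of its reach.

Our construction follows the chain principle of Carmon et al. (2020). As in Arjevani et al. (2023), it obscures only the newest direction, but it does so deterministically. The product structure in its analysis comes from distributed estimation, as in Barnes et al. (2020).

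**Notation** Norms are Euclidean, $\mathbb B_\delta(w)$ is a closed ball, and $\partial f$ is the Clarke subdifferential (Clarke, 1990). The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z\sim\mathcal N(0,I_d)$. Projection onto an interval $I$ is $\mathrm{clip}_I$. Asymptotic notation hides universal constants.

## 3 PRELIMINARIES

We use the stationarity notion of Goldstein (1977), whose complexity theory was initiated by Zhang et al. (2020).

**Definition 1** ($(\delta,\epsilon)$-Stationarity)**.** *Let*

$$\partial_\delta f(w)=\operatorname{conv}\bigcup_{x\in\mathbb B_\delta(w)}\partial f(x),\qquad s(w)=\operatorname{dist}(0,\partial_\delta f(w)).$$

*The point $w$ is $(\delta,\epsilon)$-stationary if $s(w)\le\epsilon$.*

**Assumption 1.** *The function $f$ is $G$-Lipschitz on $\mathbb R^d$ and $f(w_0)-\inf f\le\Delta$.*

Moving a distance $\delta$ against the shortest vector of $\partial_\delta f(w_0)$ lowers $f$ by at least $\delta s(w_0)$. Thus $w_0$ is already stationary if $\epsilon>G$ or $\Delta<\delta\epsilon$, and we exclude these cases.

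**Gaussian measures** For a nonempty convex set $\mathcal K$, let $\gamma_{\mathcal K}$ have density proportional to $e^{-\|x\|^2/2}\mathbf 1_{\mathcal K}(x)$ on the affine hull of $\mathcal K$.

**Lemma 1** (Borell, 1975; Brascamp & Lieb, 1976)**.**

*(a) For a closed set $E$ and $h\ge0$,*
$$\mathbb P(\operatorname{dist}(Z,E)\le h)\ge\Phi\big(\Phi^{-1}(\mathbb P(Z\in E))+h\big).$$

*(b) If $V\sim\gamma_{\mathcal K}$, then $\operatorname{Cov}(V)\preceq I$ and $\mathbb Ee^{\langle x,V-\mathbb EV\rangle}\le e^{\|x\|^2/2}$. Consequently, every probability measure $P$ satisfies*
$$\|\mathbb E_PV-\mathbb E_{\gamma_{\mathcal K}}V\|^2\le2\,\mathrm{KL}(P\|\gamma_{\mathcal K}). \tag{3}$$

In (b), the exponential bound follows by applying the covariance bound to exponential tilts. The variational formula for relative entropy then gives (3).

## 4 MAIN RESULTS

We first present the comparison method, then the lower bound, and finally their joint consequence.

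### 4.1 STATIONARITY FROM COMPARISONS

**The algorithm** The method keeps an iterate $w$ and a reference point $y$ whose value is approximately the median of $f(w+\sigma Z)$. Directions that compare favorably with $y$ are added to a momentum vector. Each time its squared norm reaches the next multiple of $1/N$, the method attempts a move.

Set $\theta=1/24000$ and $\varrho=\max\{1,G\delta/\Delta\}$. For a sufficiently large universal constant $C_1$, let

$$J=\Big\lceil\frac{72\Delta}{\theta\delta\epsilon}\Big\rceil,\quad \Lambda=C_1\log\frac{2dJG}{\epsilon},\quad \sigma=\frac{\delta}{4\varrho\sqrt{d+\Lambda}},\quad r=\frac{\sigma}{8\sqrt\Lambda},\quad N=\Big\lfloor\frac\delta{2r}\Big\rfloor,$$

$$A_0=\frac{\epsilon}{8G},\qquad \kappa=\frac{\theta A_0r}{\sigma},\qquad \eta=\frac{10^{-7}A_0}{d+N\Lambda},\qquad K=\Big\lceil\frac{41}{\eta A_0}\Big\rceil .$$

**Algorithm 1** Comparison momentum with periodic resetting

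```
w ← w₀;  y ← MEDIAN(w)
for epoch j = 1, …, J:
    w⁽ʲ⁾ ← w;  m ← 0
    for phase p = 1, …, N:
        M ← empty list
        while ‖m‖² < p/N:                  (each pass is one trial)
            if this epoch has used K trials: end the epoch
            append m to M
            draw Z ~ N(0,I) and λ ~ Unif[0,1]
            m ← m + η · Cmp(w + λrm + σZ, y) · Z
        if M is nonempty:
            w′ ← SELECT(w, y, M);  y′ ← MEDIAN(w′)
            if Cmp(y′, y) = 1: (w, y) ← (w′, y′)
output w̄, uniform on w⁽¹⁾, …, w⁽ᴶ⁾
```

**Algorithm 2** MEDIAN$(w)$. Draw $2\lceil\Lambda/\kappa^2\rceil+1$ independent points $w+\sigma Z$. Return one of median value, using linear-time selection (Blum et al., 1973).

**Algorithm 3** SELECT$(w,y,M)$. For each $l=0,\dots,\lfloor\log_3(1/\kappa)\rfloor$, draw $4^{l+1}$ entries $m$ uniformly from $M$, with replacement. Score each by averaging $\lceil\Lambda/(3^l\kappa)^2\rceil$ independent values of $\mathrm{Cmp}(w+rm+\sigma Z,y)$ and subtracting $3^l\kappa$. Return $w+rm$ for an entry of highest score.

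Algorithm 3 follows the work-allocation idea of Levin (1985): rarer candidates matter only if they are much better, and then they are cheaper to recognize.

Call $(w,y)$ *calibrated* if

$$\mathbb P\big(f(w+\sigma Z)\le f(y)\big)\ge\tfrac{1-\kappa}2,\qquad \mathbb P\big(f(w+\sigma Z)<f(y)\big)\le\tfrac{1+\kappa}2 .$$

**Lemma 2.** *If an epoch starts from a calibrated pair $(w,y)$ with $s(w)\ge\epsilon/2$, it lowers the reference value $f(y)$ by at least $\theta\delta s(w)/12$ in expectation.*

*Proof sketch.* Each trial adds a positive expected component to $m$ along the unknown Goldstein descent direction. The total of these components is bounded by the momentum norm. Meanwhile, growth of $\|m\|^2$ certifies that the candidates $w+rm$ are more likely than $w$ to beat the reference. Comparing the two quantities shows that a constant fraction of the phases lower the median by $\Omega(rs(w))$. See Appendix A.1. □

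**Theorem 1.** *Under Assumption 1, Algorithm 1 returns $\bar w$ with $\mathbb E\,s(\bar w)\le\epsilon$. Its number of comparisons is*

$$\mathcal O\!\left((d+\varrho^2\Lambda^5)\,\frac{G^2\Delta}{\delta\epsilon^3}\right).$$

*Proof.* See Appendix A.2. □

**Remark** If $\Delta\ge G\delta$, then $\varrho=1$. The bound is then $\mathcal O(dG^2\Delta\delta^{-1}\epsilon^{-3})$ whenever $d\gtrsim\log^5(2G\Delta/(\delta\epsilon^2))$. The guarantee also holds when only values of an unknown strictly increasing transformation of $f$ are observed.

### 4.2 A LOWER BOUND FOR EXACT VALUES

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $\epsilon\le cG$, $\Delta\ge C\delta\epsilon$ and $d\ge C(G/\epsilon)^{42}$. For every randomized algorithm making at most*

$$c\,\frac d{\log d}\,\frac{G^2}{\epsilon^2}\,\min\left\{\frac{\Delta}{\delta\epsilon},\frac{G^2}{\epsilon^2}\right\}$$

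*exact-value queries, there is a function satisfying Assumption 1 on which its output has $s(\bar w)>2\epsilon$ with probability at least $3/4$.*

*Proof sketch.* Take $k\asymp G^2/\epsilon^2$. The instance has up to $k$ hidden directions that must be discovered in order. The newest direction $a$ is visible only through a piecewise affine function of many measurements $\langle k^{-1/2}a+b_i,x\rangle$, where the $b_i$ are fixed Gaussian vectors.

Each value is determined by one exact measurement and by interval constraints on the others. This keeps the $b_i$ conditionally independent and forces $\Omega(dk/\log d)$ queries per direction.

The perturbation has large gradients, which could create stationary points by cancellation. To prevent this, its gradient can involve $b_i$ only at points with small inner product against every $b_l$, $l\ge i$. Appendix B gives the full proof. □

### 4.3 COMPARING THE FEEDBACK MODELS

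**Corollary 1.** *Under the conditions of Theorem 2, suppose also that $\Delta\le\delta G^2/\epsilon$. Then the minimax number of queries needed for $\mathbb E\,s(\bar w)\le\epsilon$ lies between*

$$\Omega\!\left(\frac{dG^2\Delta}{\delta\epsilon^3\log d}\right)\quad\text{and}\quad\mathcal O\!\left(\frac{dG^2\Delta}{\delta\epsilon^3}\right)$$

*for comparisons, for exact values, and for two-point evaluations of sampled $G$-Lipschitz losses.*

*Proof.* Two exact values simulate a comparison, and a deterministic loss is a special case of a sampled loss. Thus Theorem 2 applies to all three models. In this regime $\varrho^2\Lambda^5=\mathcal O(d)$, so Theorem 1 gives the first two upper bounds. The third is due to Kornowski & Shamir (2024). □

**Remark** With noise, the smooth and nonsmooth problems both admit the rate $d\epsilon^{-4}$ at $\delta=\epsilon$. Without noise, they separate. The smooth problem takes $\mathcal O(d\epsilon^{-2})$ queries, while the nonsmooth problem still takes $\Omega(d\epsilon^{-4}/\log d)$.

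## 5 CONCLUSION

The rate $d\delta^{-1}\epsilon^{-3}$ is attainable from the ordering of function values alone. In the regime of Corollary 1, exact values improve it by at most a logarithmic factor.

The lower bound requires a large polynomial dimension and stops growing once $\Delta$ exceeds $\delta G^2/\epsilon$. We do not determine the complexity outside that regime or whether the logarithm is necessary. The upper bound uses comparisons of $f$ itself and does not cover comparisons of individual sampled losses.

## A CONVERGENCE ANALYSIS

Each call to MEDIAN or SELECT costs $\mathcal O(\Lambda/\kappa^2)$ comparisons, since $\sum_l(4/9)^l<\infty$. The total numbers of comparisons and Gaussian draws are therefore bounded by some

$$T=\mathcal O\big(J(K+N\Lambda/\kappa^2)\big)=\mathcal O\big(J(d+\varrho^2\Lambda^5)G^2/\epsilon^2\big). \tag{4}$$

Here we used $N\Lambda^2\lesssim\varrho\sqrt{d+\Lambda}\,\Lambda^{5/2}\lesssim d+\varrho^2\Lambda^5$. As $\varrho\le G/\epsilon$, we can fix $C_1$ so that

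$$Te^{-\Lambda}\le\frac{\epsilon}{400G},\qquad e^{-\Lambda}\le\frac\kappa2. \tag{5}$$

By Hoeffding's inequality, MEDIAN fails to give a calibrated pair with probability at most $2e^{-\Lambda}$. The same bound holds for the probability that a given average at level $l$ of SELECT has error above $3^l\kappa$. Gaussian concentration gives $\mathbb P(\|Z\|>2\sqrt{d+\Lambda})\le e^{-\Lambda}$.

### A.1 PROOF FOR LEMMA 2

**Step 1: Extension.** Let $w^\circ$ be the starting point, $D=\partial_\delta f(w^\circ)$ and $s=s(w^\circ)$. Let $v$ be the unit vector opposite to the shortest vector of $D$. The support function $h_D$ satisfies $h_D(v)=-s$.

The mean value theorem for Lipschitz functions gives $f(x)-f(x')\le h_D(x-x')$ on $\mathbb B_\delta(w^\circ)$. Hence

$$\tilde f(x)=\min_{x'\in\mathbb B_\delta(w^\circ)}\{f(x')+h_D(x-x')\}$$

agrees with $f$ on this ball. By sublinearity of $h_D$, it is $G$-Lipschitz and satisfies

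$$\tilde f(x+hv)\le\tilde f(x)-hs\qquad(x\in\mathbb R^d,\ h\ge0). \tag{6}$$

We analyze the epoch on $\tilde f$ with the same initial reference value. Since $Nr\le\delta/2$, all newly sampled points lie in the ball unless some $\|Z\|>2\sqrt{d+\Lambda}$. The runs on $f$ and $\tilde f$ thus agree with probability at least $0.99$.

**Step 2: Geometry of a sublevel set.** For the current reference value $t$, define

$$\Psi(x)=\mathbb P(\tilde f(x+\sigma Z)\le t),\qquad A(x)=\sigma\langle\nabla\Psi(x),v\rangle .$$

Call a phase *regular* if its iterate satisfies $|\Psi(w)-1/2|\le\kappa$. By (6), $\tilde f(x+\sigma Z)$ has no atoms. Calibration and (5) therefore make the first phase regular. For the analysis, halt the epoch at the first irregular phase. This happens with probability at most $0.01$.

We claim that every regular phase satisfies

$$A(w)\ge A_0,\qquad \tfrac12A(w)\le A(x)\le2A(w)\quad\text{for }\|x-w\|\le2r. \tag{7}$$

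If $x$ is within $hs/G$ of $\{\tilde f\le t\}$, then $\tilde f(x+hv)\le t$. Apply Lemma 1(a) and let $h\downarrow0$ to obtain

$$A(w)\ge\varphi(\Phi^{-1}(\Psi(w)))\,s/G\ge0.3\,s/G\ge A_0.$$

For the second claim, use coordinates $(x_\perp,x_v)$. By (6), the sublevel set has the form $\{x_v\ge\psi(x_\perp)\}$. Therefore

$$A(x)=\mathbb E\varphi(R),\qquad R=\frac{x_v-\psi(x_\perp+\sigma Z_\perp)}\sigma .$$

Let $P$ have density $\varphi(R)/A(x)$ relative to the law of $Z_\perp$. Differentiation gives $\sigma\nabla\log A=(\mathbb E_PZ_\perp,-\mathbb E_PR)$. The relative entropy of $P$ is $\log(\varphi(0)/A)-\mathbb E_PR^2/2$. By (3),

$$\|\sigma\nabla\log A\|^2\le2\log(1/A).$$

Thus $\sqrt{\log(1/A)}$ is $(1/\sigma)$-Lipschitz. Since $\log(1/A(w))\le\Lambda$, the change in $\log A$ over distance $2r$ is at most $1/2+1/16<\log2$. This proves (7).

**Step 3: Promising phases give descent.** In a regular phase, put

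$$X(m)=\Psi(w+rm)-\Psi(w),\qquad h=\theta A(w)r/\sigma\ge\kappa.$$

Call a completed regular phase *promising* if its list $M$ is nonempty and the average of $X$ over $M$ is at least $30h$.

In a promising phase, there is an $l\ge0$ for which a fraction at least $4^{-l}/2$ of the entries satisfy $X\ge6\cdot3^lh$. Otherwise, integrating the tail would bound the average strictly by

$$6h+\sum_{l\ge0}12\cdot3^lh\cdot4^{-l}/2=30h.$$

Since $X\le1$, SELECT uses this level $l$. It draws such an entry with probability at least $1-e^{-2}$. If all its averages are accurate, that entry scores at least $\Psi(w)+4h$, and no score exceeds the corresponding true probability. Hence $\Psi(w')\ge\Psi(w)+4h$. By (6) and (7),

$$\mathbb P\big(\tilde f(w'+\sigma Z)\le t-\theta rs\big)\ge\Psi(w'-\theta rv)\ge\Psi(w')-2h\ge\tfrac12+\kappa .$$

A calibrated $y'$ must then have value at most $t-\theta rs$. So, conditionally on the past and on $M$, a promising phase lowers the reference by at least $\theta rs$ with probability at least $0.8$.

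**Step 4: Many phases are promising.** Let $n_p$ be the number of trials in phase $p$, and let $A_p$ be its value of $A(w)$. The parameter choices give

$$\eta^2K(d+N\Lambda)\le42\cdot10^{-7}. \tag{8}$$

We use the identity $\mathbb E[Z\mathbf 1\{\tilde f(x+\sigma Z)\le t\}]=\sigma\nabla\Psi(x)$. Every trial starts with $\|m\|<1$. By (7), it increases $\langle m,v\rangle$ by at least $\eta A_p/2$ in conditional expectation. The final momentum has expected norm at most $1+\eta\sqrt{dK}\le2$. Thus $\mathbb E\sum_p\eta n_pA_p\le4$, and with probability at least $0.9$,

$$\sum_p\eta n_pA_p\le40. \tag{9}$$

On this event, fewer than $K$ trials are used, and at most $N/5$ phases have $\eta n_pA_p>200/N$.

Integrating the same identity over $\lambda\in[0,1]$ gives, for trial $i$,

$$\|m_{i+1}\|^2-\|m_i\|^2\le\frac{2\eta\sigma}{r}X(m_i)+D_i+\eta^2\|Z_i\|^2, \tag{10}$$

where the $D_i$ are martingale differences with conditional variance at most $4\eta^2$.

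Call a phase *noisy* if its sum of $D_i$ or its sum of $\eta^2\|Z_i\|^2$ exceeds $1/(8N)$. The phase containing a trial is known before that trial is drawn. Martingale orthogonality, Markov's inequality and (8) therefore bound the expected number of noisy phases by

$$256N^2\eta^2K+8Nd\eta^2K\le N/50.$$

With probability at least $0.9$, there are at most $N/5$ of them. Also, with probability at least $0.99$, every trial increases $\|m\|^2$ by at most

$$2\eta\sqrt{2\Lambda}+4\eta^2(d+\Lambda)\le1/(4N).$$

With probability at least $0.78$, these two events and (9) hold and no phase is irregular. Then all $N$ phases finish, and each increases $\|m\|^2$ by at least $3/(4N)$. At least $3N/5$ phases are not noisy and satisfy $\eta n_pA_p\le200/N$. For each of these, (10) yields

$$\frac1{n_p}\sum_{m\in M}X(m)\ge\frac{r}{4N\eta\sigma n_p}\ge\frac{rA_p}{800\sigma}=30h.$$

They are therefore promising. Returning to the run on $f$, the expected number of phases with decrease at least $\theta rs$ is at least

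$$(0.8\cdot0.78\cdot0.6-0.01)N\ge N/3.$$

The reference value never increases, and $Nr\ge\delta/4$. The lemma follows. □

### A.2 PROOF FOR THEOREM 1

The query bound is (4). The median of nonnegative numbers is at most twice their mean. Applying this to the norms of the initial Gaussian samples shows that the initial reference has expected value at most

$$f(w_0)+2G\sigma\sqrt d\le f(w_0)+\Delta/2.$$

Its total expected decrease is thus at most $3\Delta/2$. By (5), an epoch starts uncalibrated with probability at most $\epsilon/(4G)$. Since $s\le G$, Lemma 2 gives

$$\mathbb E\,s(\bar w)\le\frac\epsilon2+\frac\epsilon4+\frac{12}{\theta\delta J}\cdot\frac{3\Delta}2\le\epsilon.\qquad\square$$

## B LOWER BOUND ANALYSIS

Notation in this appendix is independent of Appendix A. Fix integers $2\le L\le k$ and set

$$\mu=10^{-2},\quad\delta_0=10^{-4},\quad\zeta=\delta_0^2,\quad\tau=\frac{\zeta}{5\sqrt k},\quad\rho=20\sqrt k,\quad S=\Big\lceil\frac{16k\rho^2}{\tau^2}\Big\rceil,\quad n=S^3.$$

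Assume $d\ge C_2k^{21}$ for a sufficiently large universal $C_2$. Since $n=\Theta(k^9)$, we have $n\le d$ and

$$\frac{d\tau^2}{n^2\rho^2}\gtrsim d^{1/21}. \tag{11}$$

Call an event *negligible* if its probability can be made smaller than any fixed constant by increasing $C_2$, uniformly in $k$ and $L$. All union bounds below involve at most $d^{\mathcal O(1)}$ events.

### B.1 A DETERMINISTIC SUBSTITUTE FOR NOISE

Let $\tau_0=0$ and $\tau_i=\tau(1+i/n)$ for $1\le i\le n$. For $u\in\mathbb R^{n+1}$, define

$$I_i=[u_i-\tau_i,u_i+\tau_i],\qquad g_0(u)=u_0,\qquad g_i(u)=\mathrm{clip}_{I_i}(g_{i-1}(u)),\qquad g=g_n.$$

This is the play operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989), with slowly increasing widths.

**Lemma 3.**

*(a) For all $t\in\mathbb R$, $g(u+t\mathbf 1)=g(u)+t$.*

*(b) The space $\mathbb R^{n+1}$ has a partition into at most $(n+1)^2$ convex sets, called types. Each type has an index $i$ such that, on that type, $g(u)-u_i$ is constant and $|u_l-g(u)|\le2\tau$ for all $l\ge i$. The intersection of a type with a level set of $g$ is a product of intervals.*

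*(c) If $i\ge S^2$ and $|g_i(u)|>\tau_i$, then $\sum_{i-S^2<l\le i}u_l^2\ge\tau^2/8$.*

*Proof.* Part (a) follows by induction.

For (b), let $t=g(u)$. The first type consists of those $u$ for which $t$ belongs to every $I_l$. Equivalently, $t=u_0$ and $|u_l-t|\le\tau_l$ for all $l$. Its index is $0$.

Otherwise, let $q<n$ be the largest index with $t\notin I_q$. Suppose $I_q$ lies above $t$; the other case is symmetric. Since all later intervals contain $t$, induction gives

$$t=\min\Big\{g_q,\ \min_{l>q}(u_l+\tau_l)\Big\},\qquad g_q>t.$$

Let $i>q$ be the first index with $t=u_i+\tau_i$. The type records $q$, $i$ and the side on which $I_q$ lies. Having this type and value $t$ is equivalent to

$$u_q-\tau_q>t,\qquad|u_l-t|\le\tau_l\ \ (l>q),\qquad u_l+\tau_l>t\ \ (q<l<i),\qquad u_i+\tau_i=t.$$

For fixed $t$, these are coordinatewise interval constraints. Eliminating $t$ gives a convex set. There are at most $1+n(n+1)$ types.

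For (c), assume $g_i>\tau_i$ by symmetry. Whenever $1\le l\le i$ and $g_l>\tau_i$, we have $u_l>(i-l)\tau/n$. Moreover, either $g_{l-1}>\tau_i$, or $g_l=u_l-\tau_l$ and hence $u_l>\tau$. Working backwards through the $S^2$ indices, either one term exceeds $\tau^2$ or their sum is at least

$$\frac{\tau^2}{n^2}\sum_{h<S^2}h^2\ge\frac{\tau^2}8.\qquad\square$$

A *block* consists of independent vectors $a,b_0,\dots,b_n\sim\mathcal N(0,I/d)$. Let $B$ have rows $b_i$, and define

$$\xi(x)=\sqrt k\,\mathrm{clip}_{[-3\tau,3\tau]}(g(Bx)),\qquad Y(x)=\langle a,x\rangle+\xi(x).$$

Then $|\xi|\le\zeta$ and $\xi(0)=0$. Say that $i$ is *exposed at $x$* if $|\langle b_l,x\rangle|\le5\tau$ for every $l\ge i$.

By Lemma 3(b), almost every gradient of $\xi$ is either zero or $\sqrt kb_i$ for an exposed $i$. Being exposed is a closed condition on $x$. Hence, everywhere,

$$\partial\xi(x)\subseteq\operatorname{conv}\big(\{0\}\cup\{\sqrt kb_i:i\text{ is exposed at }x\}\big). \tag{12}$$

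### B.2 THE COST OF ONE BLOCK

An exact linear measurement carries infinite Shannon information. The next lemma shows that it moves a posterior mean no more than logarithmically many bits could.

**Lemma 4.** *Let $V\sim\gamma_{\mathcal K}$ for a convex set $\mathcal K\subseteq\mathbb R^D$, and let $\ell$ be a linear functional. Then*

$$\mathbb E\big\|\mathbb E[V\mid\ell(V)]-\mathbb EV\big\|^2\le2\log(2D)+5.$$

*Proof.* Assume $\ell$ is nonconstant on $\mathcal K$. Let $W$ be an independent copy of $V$, and put

$$\alpha=\frac1{2D},\qquad V'=(1-\alpha)V+\alpha W,\qquad R=\ell(V),\qquad R'=\ell(V').$$

Let $M(t)$ be the mean of $\gamma_{\mathcal K\cap\{\ell=t\}}$, so that $M(R)=\mathbb E[V\mid R]$.

Write the density of $V$ as $e^{-U}$, with $U$ convex. A change of variables conditional on $W$ gives

$$\mathrm{KL}\big(\mathrm{Law}(V',W)\,\|\,\gamma_{\mathcal K}\otimes\gamma_{\mathcal K}\big)\le-D\log(1-\alpha)+\mathbb E[U(V')-U(V)]\le1.$$

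Condition both laws on $(R',W)$. The respective conditional means of the first component are $(1-\alpha)M(R)+\alpha W$ and $M(R')$. The chain rule and (3) imply

$$\mathbb E\|(1-\alpha)M(R)+\alpha W-M(R')\|^2\le2.$$

Since $\mathbb E\|W-M(R)\|^2\le2D$, it follows that $\mathbb E\|M(R)-M(R')\|^2\le5$.

The density $p$ of $R$ is log-concave, being a marginal of a log-concave density. As in Cover & Zhang (1994), differential entropy satisfies

$$h(R')\le\mathbb E[-\log p(R')]\le h(R).$$

Thus the mutual information obeys $I(V;R')=h(R')-h(\alpha\ell(W))\le\log(2D)$. By (3),

$$\mathbb E\|\mathbb E[V\mid R']-\mathbb EV\|^2\le2\log(2D).$$

Finally, $\mathbb E[V\mid R']=\mathbb E[M(R)\mid R']$. This approximates $M(R)$ in mean square at least as well as $M(R')$ does. Orthogonality of conditional expectation completes the proof. □

**Lemma 5.** *Let $Q=\lfloor c_2dk/\log d\rfloor$ for a sufficiently small universal $c_2$, and fix $p\in\mathbb R^d$. Suppose a deterministic algorithm makes $Q$ adaptive queries $x_t\in\mathbb B_\rho(0)$ to $Y$. With probability at least $0.9$, all of them satisfy $\|x_t-p-a\|>1/2$.*

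*Proof.* **Step 1: An oracle without the final clipping.** Let $V$ have rows $v_i=k^{-1/2}a+b_i$. First run the algorithm with the oracle

$$\langle a,x\rangle+\sqrt k\,g(Bx)=\sqrt k\,g(Vx).$$

Let $\Pi$ record all answers and the types of all $Vx_t$.

Each query first restricts the hidden vectors to a convex set, through its type, and then reveals one linear measurement. By induction, after scaling by $\sqrt d$, their conditional law is always of the form $\gamma_{\mathcal K}$. The same holds if we also condition on $a$. In that case, Lemma 3(b) makes the final set $\mathcal K$ a product over $i$. Therefore the $b_i$ are independent given $(\Pi,a)$.

Put $\hat b_i=\mathbb E[b_i\mid\Pi,a]$. Apply (3) to each type and Lemma 4 to each measurement. Martingale orthogonality gives

$$\mathbb E\sum_i\|\hat b_i\|^2\le\frac Qd\Big(4\log(n+1)+2\log\big(2d(n+1)\big)+5\Big)\le10^{-4}k. \tag{13}$$

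**Step 2: The direction remains unknown.** For $i\ne l$, conditional independence gives

$$\mathbb E\langle\hat b_i,\hat b_l\rangle=\mathbb E\langle b_i,b_l\rangle=0.$$

The Gaussian vector $a-k^{-1/2}\sum_ib_i$ is uncorrelated with every $v_i$, so it is independent of $\Pi$. Hence

$$\hat a:=\mathbb E[a\mid\Pi]=k^{-1/2}\,\mathbb E\Big[\sum_i\hat b_i\,\Big|\,\Pi\Big].$$

Jensen's inequality and (13) give $\mathbb E\|\hat a\|^2\le10^{-4}$. Thus $\|\hat a\|\le0.1$ with probability at least $0.99$. Outside a negligible event, $0.9\le\|a\|\le1.1$.

If these bounds hold and $\|x_t-p-a\|\le1/2$, then

$$\|x_t-p\|\le1.6,\qquad\langle a-\hat a,x_t-p\rangle\ge0.36-0.16=0.2.$$

The queries are functions of $\Pi$. Lemma 1(b), applied conditionally on $\Pi$, shows that the last display has probability $e^{-\Omega(d)}$ for each $t$.

**Step 3: The final clipping is unlikely to matter.** For each $1\le i<n$, consider a separate run with oracle $\langle a,x\rangle+\sqrt k\,g_i(Bx)$. Its queries are independent of all $b_l$ with $l>i$. By (11), outside a negligible event, every query in every such run satisfies

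$$|\langle b_l,x\rangle|\le\tau/n\qquad(l>i).$$

At these queries, all intervals $I_l$ with $l>i$ contain $[-\tau_i,\tau_i]$.

Suppose that for some $1\le i\le n$, all queries in the run of Step 1 satisfy $|g_i(Bx_t)|\le\tau_i$. If $i<n$, induction on $t$ shows that this run coincides with run $i$ and that $g(Bx_t)=g_i(Bx_t)$. For $i=n$, the equality is immediate. In either case, the final clipping changes no answer.

So if clipping changes an answer, then for each $i=S^2,2S^2,\dots,S^3$, some query satisfies $|g_i(Bx_t)|>\tau_i$.

Lemma 1(b), conditional on $(\Pi,a)$, and (11) give $|\langle b_l-\hat b_l,x_t\rangle|\le\tau/n$ for all $l,t$, outside a negligible event. Lemma 3(c) then implies, for each of these $S$ values of $i$,

$$\sum_{i-S^2<l\le i}\|\hat b_l\|^2\ge\frac{\tau^2}{\rho^2}\Big(\frac1{\sqrt8}-\frac Sn\Big)^2\ge\frac{\tau^2}{16\rho^2}.$$

Summing gives $\sum_l\|\hat b_l\|^2\ge k$. By (13), this has probability at most $10^{-4}$. Together with Step 2, this proves the lemma. □

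### B.3 THE HARD FUNCTION

Draw $L$ independent blocks, with vectors $a_j,b_{j,i}$ and functions $\xi_j,Y_j$. Put

$$y_j(x)=\langle a_j,x\rangle,\qquad p_j=\sum_{c\le j}a_c,\qquad\beta_j(x)=\mu\,\mathrm{clip}_{[0,1/4]}\big(\tfrac12-\|x-p_{j-1}\|\big),$$

with $p_0=0$. Define

$$F_j(x)=\tfrac12\|x\|^2-\sum_{c\le j}y_c(x)+\sum_{c<j}\big(\tfrac12-y_c(x)\big)_+-\xi_j(x)-\beta_j(x)+3\zeta j,$$

$$F(x)=\min\big\{6\sqrt k\|x\|+1,\ F_1(x),\dots,F_L(x)\big\}.$$

We call the first term the cone and the others pieces. A term is *active* where it attains the minimum.

The piece $F_j$ is independent of later blocks and depends on block $j$ only through $Y_j$. Consecutive pieces satisfy

$$F_{j+1}-F_j=(\tfrac12-y_j)_+-y_{j+1}+\beta_j-\beta_{j+1}+e_j,\qquad\zeta\le e_j\le5\zeta. \tag{14}$$

Let $\mathcal E$ be the event that the Gram matrix of all hidden vectors is entrywise within $\zeta/(9k^2)$ of the identity. Its complement is negligible. On $\mathcal E$, inner products between linear combinations whose coefficient $\ell_1$-norms are at most $3k$ differ from their orthonormal values by at most $\zeta$.

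**Lemma 6.** *On $\mathcal E$, the function $F$ is $23\sqrt k$-Lipschitz, equals the cone outside $\mathbb B_\rho(0)$, and satisfies $F(0)-\inf F\le L$. Every $(\delta_0,\delta_0)$-stationary point $x$ has $\|x\|<5\sqrt k$ and $y_L(x)>1/2$.*

*Proof.* **Step 1: Global bounds.** By (12), every subgradient of $F_j$ at $x$ differs from $x$ by a vector of norm at most

$$\sqrt{4L+k+\zeta}+\mu\le3\sqrt k.$$

Also, $F_j(0)\ge-1$ and $F_1(0)\le0$. It follows that the cone is inactive for $\|x\|\le6\sqrt k$ and is the only active term for $\|x\|\ge19\sqrt k$. This gives the Lipschitz bound. The gap bound follows from

$$F_j\ge-\|p_j\|^2/2-\zeta-\mu/4\ge-L.$$

If $\|x\|\ge5\sqrt k$, every subgradient of every term on $\mathbb B_{\delta_0}(x)$ has inner product at least $1$ with $x/\|x\|$. Such an $x$ is not stationary.

**Step 2: Stationarity certificates.** Let $x$ be stationary and put $\mathbb B=\mathbb B_{\delta_0}(x)$. The cone is inactive on $\mathbb B$. Thus some convex combination of subgradients of active pieces, taken at points of $\mathbb B$, has norm at most $\delta_0$.

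Let $\pi_c$ be its total weight on pieces of index at least $c$. By the sum rule, every $x'\in\mathbb B$ satisfies

$$\Big\|x'-\sum_c\alpha_ca_c-\sum_c\nu_c\Big\|\le\vartheta,\qquad\pi_c\le\alpha_c\le2\pi_c. \tag{15}$$

Here $\nu_c=\sqrt k\sum_i\lambda_{c,i}b_{c,i}$, where the $\lambda_{c,i}$ are nonnegative and have total sum at most $1$. A coefficient $\lambda_{c,i}$ is positive only if piece $c$ participates and index $i$ of block $c$ is exposed somewhere in $\mathbb B$.

We may take $\vartheta=3\delta_0+\mu$. If every participating $\beta_c$ is constant near $\mathbb B$, we may instead take $\vartheta=3\delta_0$. In either case,

$$|y_c(x')-\alpha_c|\le2\vartheta\qquad(x'\in\mathbb B). \tag{16}$$

Let $j$ be the smallest participating index. For $c\le j$, (16) gives $y_c\ge1-2\vartheta>1/2$ on $\mathbb B$. The corresponding hinge terms vanish, so $\alpha_c=1$. Taking inner products with $a_j$ also gives $\|x'-p_{j-1}\|>1/2$, so $\beta_j=0$ near $\mathbb B$.

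If $j=L$, we are done. Suppose that $j<L$.

**Step 3: Only two pieces participate.** Choose $x^\circ\in\mathbb B$ at which $F_j$ is active. Equations (14) and (16) imply

$$\alpha_{j+1}+\beta_{j+1}(x^\circ)\le2\vartheta+5\zeta\le3\vartheta. \tag{17}$$

Since $\pi_c$ is nonincreasing, every $c>j$ has $\alpha_c\le6\vartheta$ and $y_c\le8\vartheta$ on $\mathbb B$. For $j<c<L$, (14) gives

$$F_{c+1}-F_c\ge\tfrac12-16\vartheta-\mu/4>0\qquad\text{on }\mathbb B.$$

Only pieces $j$ and $j+1$ can participate.

**Step 4: The perturbation gradients have a small average.** Suppose $\nu_c\ne0$. Take the smallest $i$ with $\lambda_{c,i}>0$, and a point $x'\in\mathbb B$ where it is exposed. Exposure controls all later indices, so

$$\langle\nu_c,x'\rangle\le5\sqrt k\tau=\zeta.$$

On the other hand, (15) gives

$$\langle\nu_c,x'\rangle\ge\|\nu_c\|^2-\zeta-\vartheta\|\nu_c\|.$$

Since $\zeta\le\vartheta^2$, we obtain $\|\nu_c\|\le2\vartheta$. Equations (15) and (17) now show that

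$$\|x'-p_j\|\le9\vartheta<1/4\qquad(x'\in\mathbb B).$$

Thus $\beta_{j+1}=\mu/4$ near $\mathbb B$. Both $\beta_j$ and $\beta_{j+1}$ are constant there, so (17) holds with $\vartheta=3\delta_0$. It gives $\mu/4\le9\delta_0$, a contradiction. □

### B.4 PROOF FOR THEOREM 2

Fix the random seed of an algorithm making at most $(L-1)Q/2$ queries to $F$. By Lemma 6, we may assume its queries and output lie in $\mathbb B_\rho(0)$: outside this ball the values are known and there are no stationary points.

**Step 1: A staged oracle.** Keep a counter $j$, initially $1$. On receiving a query $x$, increase the counter by one if $j<L$ and $\|x-p_j\|\le1/2$. Then answer with the minimum of the cone and the pieces up to the current counter.

A query or output issued while the counter equals $j$ is determined by blocks $1,\dots,j$, as is the event that the counter equals $j$ at that time. Gaussian tails therefore show that, outside a negligible event, every such point satisfies

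$$|y_c(x)|\le\zeta\qquad(c>j). \tag{18}$$

Assume $\mathcal E$ and (18). Let $j'$ be the counter after processing $x$. For every $j'\le c<L$, we have $\beta_{c+1}(x)=0$. If $c=j$, this holds because the counter did not increase. If $c>j$, it follows from $\langle a_c,p_c-x\rangle\ge1-2\zeta$.

Equations (14) and (18) give $F_{c+1}(x)\ge F_c(x)$ for all these $c$. The staged oracle therefore returns exactly $F(x)$.

**Step 2: Counting stages.** Condition on blocks $1,\dots,j-1$. These determine whether and when stage $j$ begins, as well as its first query. While the counter remains $j$, all answers can be computed from $Y_j$.

By Lemma 5 with $p=p_{j-1}$, the stage is entered and then left after fewer than $Q$ answers with probability at most $0.1$. Reaching counter $L$ within $(L-1)Q/2$ queries requires this to happen in at least half of the first $L-1$ stages. Markov's inequality bounds that probability by $0.2$.

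If the counter stays below $L$, then (18) and Lemma 6 show that the output is not $(\delta_0,\delta_0)$-stationary. Thus, with probability at least $3/4$, the event $\mathcal E$ holds and the algorithm fails. Averaging over its seed yields a fixed instance in $\mathcal E$ on which it fails with probability at least $3/4$.

**Step 3: Scaling.** Take

$$f(w)=\frac{2\epsilon\delta}{\delta_0^2}\,F\!\left(\frac{\delta_0(w-w_0)}\delta\right),\qquad k=\left\lfloor\Big(\frac{\delta_0G}{46\epsilon}\Big)^2\right\rfloor,\qquad L=\min\left\{k,\left\lfloor\frac{\delta_0^2\Delta}{2\delta\epsilon}\right\rfloor\right\}.$$

The hypotheses ensure $2\le L\le k$ and $d\ge C_2k^{21}$. By Lemma 6, $f$ satisfies Assumption 1. Its $(\delta,2\epsilon)$-stationary points correspond exactly to the $(\delta_0,\delta_0)$-stationary points of $F$. Finally,

$$\frac{(L-1)Q}{2}=\Omega\!\left(\frac d{\log d}\,\frac{G^2}{\epsilon^2}\min\left\{\frac\Delta{\delta\epsilon},\frac{G^2}{\epsilon^2}\right\}\right).\qquad\square$$
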